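# A Short Proof of Test Error Bounds for Differentially Private Training on Long-Tailed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2026) bound the test error of a two-layer ReLU network trained by DP-SGD, first on a whole class and then on its long tail. We give a short, self-contained proof of the first bound, with the same exponent, the same number of iterations and arbitrary sub-Gaussian noise. The printed hypotheses are contradictory, so we delete the inequality responsible. We also make explicit a restriction on the clipping threshold that the original proof uses, and show that the bound is false if it is dropped.

Our result on the second bound is partial. If the faulty inequality is restored to its form in earlier work, that bound holds only because its premise cannot be met. Where the premise can be met, we prove it for Gaussian noise, under further conditions and with one additional term.

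## 1. Introduction

Overparameterized networks memorize their training data, and this can help them classify rare examples (Feldman, 2020). Differential privacy (Dwork et al., 2006) limits the influence of each training point. In practice, DP-SGD (Abadi et al., 2016) loses most accuracy on underrepresented groups (Bagdasaryan et al., 2019).

Zhang et al. (2026) study this effect in a feature learning model. Their main result, Theorem 3, has two parts. Statement 1 bounds the error on all data through the learned signal. Statement 2 bounds the error on long-tailed data through memorized noise. The proof combines an induction on ratios of loss derivatives, singular value estimates for the trained weights, and a count of orthants.

We use none of these. Each filter is a Gaussian random walk plus a combination of training patches, and the labels determine the signs of the coefficients. We bound the noise part of this combination for all coefficients at once. This loses a factor $\sqrt n$, where $n$ is the sample size. The loss is repaid by a factor $\sqrt m\ge\sqrt n$ in the clipping multiplier, where $m$ is the width.

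Our contributions are the following.

- **A short proof for all data.** Statement 1 follows from standard concentration and one deterministic lemma. No balance between the classes is needed.
- **A consistent set of hypotheses.** We identify the contradiction in the printed condition. We also show that Statement 1 needs a restriction on the clipping threshold.
- **A partial result for long-tailed data.** We prove the bound of Statement 2 up to a term measuring the angle between clean and private filters. We do not obtain it in full generality.

## 2. Related Work

**Feature Learning and Memorization.** The signal-noise decomposition is due to Cao et al. (2022). Kou et al. (2023) develop it for ReLU networks. We take two ideas from this line of work: wrong-class coefficients stop growing when a filter deactivates, and a filter that is active on a sample of its own class stays active. Xu and Chen (2025) introduce class-dependent noise and a filter-based definition of the long tail, and state the non-private versions of both bounds.

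**Theory on Differentially Private Learning.** Ding et al. (2025) and Shi et al. (2025) analyze noisy gradient descent on two-layer networks. The non-perfect model assumption and the clipping factor appear in Xu and Chen (2026). The closest work is Zhang et al. (2026), whose model and bounds we keep. We know of no other proof of their theorem, and we use no lemma from any of these papers.

## 3. Problem Setup

**Notations.** We write $\|\cdot\|$ for the Euclidean norm. The symbols $\lesssim,\gtrsim,\asymp,O,\Omega$ and the constants $c,c_1,c_2>0$ depend only on $K$, $s$, $\sigma_p$ and the implied constants in Condition 1. The constants $c_0,C_1,C_2$ are then taken sufficiently large.

**Definition 1 (Data Generation Model).** Fix $K\ge2$ nonzero orthogonal signals $u_1,\dots,u_K\in\mathbb R^d$ and matrices $A_1,\dots,A_K\in\mathbb R^{d\times d}$ with $u_i^\top A_j=0$ for all $i,j$. An input $x$ with label $y$ has two patches, $u_y$ and $\xi=A_y\zeta$. The coordinates of $\zeta$ are i.i.d., symmetric and $\sigma_p$-sub-Gaussian, with variance 1.

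We condition on the labels of the $n$ independent training samples. Let $\mathcal S_j$ be the set of indices with label $j$, and let $n_j=|\mathcal S_j|\ge1$.

**Two-layer CNN.** With $\sigma(z)=\max\{z,0\}$, the outputs are
$$F_j(W,x)=\frac1m\sum_{r=1}^m\big[\sigma(\langle w_{j,r},u_y\rangle)+\sigma(\langle w_{j,r},\xi\rangle)\big],\qquad j\in[K].$$

**Loss function.** Let $\mathrm{logit}_j=e^{F_j}/\sum_{j'}e^{F_{j'}}$ and $\mathcal L(W,x,y)=-\log\mathrm{logit}_y(W,x)$.

**DP-SGD Training algorithm.** Starting from $W^{(0)}\sim\mathcal N(0,\sigma_0^2I)$, set
$$W^{(t+1)}=W^{(t)}-\frac\eta B\sum_{i\in\mathcal S^{(t)}}h_i^{(t)}\nabla\mathcal L(W^{(t)},x_i,y_i)+\eta\,\mathbf n^{(t)}.$$
Here $h_i^{(t)}=\min\{1,C/\|\nabla\mathcal L(W^{(t)},x_i,y_i)\|\}$ is the clipping multiplier. The batch $\mathcal S^{(t)}$ is a uniform $B$-subset of $[n]$, and $\mathbf n^{(t)}\sim\mathcal N(0,\sigma_n^2I)$. All these draws are independent.

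## 4. Main Results

Fix a class $k$ and $\delta\in(0,1)$. Write $u=u_k$, $A=A_k$, and
$$M=\|u\|+\|A\|_F,\qquad \Lambda=\frac CM,\qquad \Phi_j=\|A^\top A_j\|_F,\qquad D=\max_{j\ne k}\sqrt{n_j}\,\Phi_j .$$
The strengths of the signal, the memorized noise and the interference are
$$G=n_k\Lambda\|u\|^2,\qquad H=\sqrt{n_k}\,\Lambda\Phi_k,\qquad N=D+n\sigma_n\|A\|_F .$$
Finally, let $\ell=\log(Km/\delta)$ and $q=\sqrt{\log(K/\delta)}$.

**Condition 1.**

- (a) For all $j\in[K]$, $\|A\|_F^2\ge c_0n\log(n/\delta)\,\Phi_j$ and $\Phi_j\ge q\|A^\top A_j\|_{\rm op}$.
- (b) $2d\ge m\ge n\ge c_0\ell$ and $mn\sigma_0^2\ge1$.
- (c) $\eta(C+\sqrt m\,\sigma_n)M\le1$, $B=\Omega(n)$ and $n\sigma_0M\le D$.
- (d) $\Lambda=O(m^{-1/2})$ and $C\le n$.

**Remark 1 (Relation to the printed condition).** Zhang et al. require, for a large constant $c_\star$ and all $i,j$,
$$\|A_i^\top A_j\|_F\ge c_\star\max_{j'\ne j}\|A_i^\top A_{j'}\|_F. \tag{$*$}$$
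Taking $(i,j)=(1,1)$ and $(1,2)$ gives $\|A_1^\top A_1\|_F\ge c_\star^2\|A_1^\top A_1\|_F$. Thus $A_1=0$, which contradicts their rank condition. Read literally, their theorem is vacuous. Xu and Chen (2025) have $c_\star^{-1}$ in $(*)$. Condition 1 uses neither version.

Parts (a)–(c) follow from the remaining printed requirements. In particular, $2d\ge m\ge n$ comes from "$\min\{m,d,\operatorname{rank}A_j\}-0.9m\ge Cn$", where we read $C$ as the large constant, as in Xu and Chen (2025).

Part (d) is not printed, but the original proof relies on it. Its Appendix C.2 uses $\Omega(\sqrt m\Lambda)\le h\le1$, which forces $\Lambda=O(m^{-1/2})$. Its Appendix D.1 takes the initial outputs, of order $\sigma_0M$, to be bounded. This gives $C\lesssim M/\sqrt m\le\sqrt n\,\sigma_0M\lesssim\sqrt n$.

**Assumption 1 ($s$-non-perfect model).** For a constant $s>0$, we have $\mathcal L(W^{(t)},x_i,y_i)\ge s$ for all $i\in[n]$ and $t\le T$.

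This is the form used in the original appendix. Gaussian weights cannot satisfy it almost surely, so we treat it as an event.

**Definition 2 ($L$-long-tailed data).** Fix $r\in[m]$. Let $v$ be filter $(k,r)$ after $T$ steps of clean training, meaning full-batch gradient descent with step $\eta$ and no clipping or noise. Its initialization is $W^{(0)}$ or an independent copy. The distribution $\mathcal T_k$ is the class distribution $\mathcal D_k$ conditioned on $\langle v,\xi\rangle\ge L\|A^\top v\|$.

We write $\mathcal L_{\mathcal D_k}$ and $\mathcal L_{\mathcal T_k}$ for the misclassification probabilities. Put $\kappa=\eta T/(B\sqrt m)$, and call $T$ *admissible* if
$$T\ge\max\Big\{n,\frac{M^2}{\sqrt mD}\Big\}\qquad\text{and}\qquad \ell\,(\sigma_0+\eta\sigma_n\sqrt T)\le\kappa\Big(\frac DM+n\sigma_n\Big). \tag{1}$$

**Theorem 1 (Test error).** *Under Condition 1, there is an admissible $T=\tilde O(\eta^{-1}C^{-1}n\sqrt m)$. For every admissible $T$, with probability at least $1-\delta$, Assumption 1 implies the following.*

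*1. (For all data) If $G\ge C_1(D+n\sigma_nM)$, then*
$$\mathcal L_{\mathcal D_k}(W^{(T)})\le\sum_{j\ne k}\exp\Bigg[-c_1\bigg(\frac{n_k\Lambda\|u\|^2-n\sigma_n\|u\|\sqrt{2\log(2/\delta)}}{\sqrt{n_j}\,\|A^\top A_j\|_F+n\sigma_n\|A\|_F}\bigg)^2\Bigg].$$

*2. (For long-tailed data) Let $H\ge C_2(N+n\sigma_n\sqrt{d+L^2}\,\|A\|_{\rm op})$. Suppose also that $L\ge1$, $\zeta$ is Gaussian, $n_k\ge c_0\ell$, $\Phi_k\ge c_0\sqrt n\,\|A^\top A\|_{\rm op}$, and the clean run satisfies Assumption 1. Let $\bar w=\frac1m\sum_rw_{k,r}^{(T)}$, and let $\theta$ be the angle between $A^\top\bar w$ and $A^\top v$. Then $\cos\theta\ge c$ and*
$$\mathcal L_{\mathcal T_k}(W^{(T)})\le\frac12\sum_{j\ne k}\exp\Bigg[-c_2\bigg(\frac{L\sqrt{n_k}\,\Lambda\|A^\top A\|_F-n\sigma_n\sqrt{d+L^2}\,\|A\|_{\rm op}}{\sqrt{n_j}\,\|A^\top A_j\|_F+n\sigma_n\|A\|_F}\bigg)^2\Bigg]+\frac12e^{-L^2\cot^2\theta/8}.$$

Assumption 1 limits how long training can run, which is why we cover every admissible $T$. Appendix D.2 shows that all the hypotheses can hold together.

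**Corollary 1.** *Read the condition of Zhang et al. as in Remark 1, with $c_\star^{-1}$ in $(*)$, and add (d). Then both statements of their Theorem 3 hold as printed.*

*Proof.* Statement 1 is part of Theorem 1. The corrected $(*)$ gives $\Phi_k\le c_\star D$, so $H\le c_\star\sqrt n\,\Lambda D\lesssim c_\star D$. The premise of Statement 2 therefore fails once $C_2$ is large. ∎

**Remark 2 (What remains open for long-tailed data).** The second half of Corollary 1 is only formal. Our substantive result on the tail is Statement 2 of Theorem 1, which has extra hypotheses and an extra term. The original proof has no such term because it treats the gradient parts of the private and clean filters as parallel. We cannot justify that step.

Under our extra hypotheses, the printed bound follows in two cases:

- If $H/N\le R$, then $\cos\theta\ge c$ gives it with $c_2=\Omega(R^{-2})$.
- If the tail is defined by $v=\bar w$, the same proof applies with $\theta=0$, and the extra term vanishes.

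We neither prove nor refute the printed bound for a clean tail with unbounded $H/N$.

**Proposition 1 (Part (d) cannot be dropped).** *Without (d), Statement 1 fails under the other hypotheses of Corollary 1, even when $\Lambda=1$.*

## 5. Conclusion

The bound for all data rests on three facts. Signal coefficients have fixed signs, wrong-class filters deactivate, and the clipping multiplier pays for a worst-case bound on the noise. The long-tailed bound also requires comparing two training runs. We show that their filters have constant correlation. Whether the resulting extra term is necessary remains open.

## A. Key Lemmas

We use four standard facts.

- **Hoeffding.** An average of $t$ independent $[0,1]$-valued variables falls $z$ below its mean with probability at most $e^{-2tz^2}$.
- **Hanson–Wright** (Rudelson and Vershynin, 2013, Theorem 1.1). Let $Z$ have independent, centered, $O(1)$-sub-Gaussian coordinates of variance 1, and let $Q$ be a fixed matrix. Then $|Z^\top QZ-\operatorname{Tr}Q|\lesssim\sqrt z\,\|Q\|_F+z\|Q\|_{\rm op}$ with probability at least $1-2e^{-z}$.
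- **Nets** (Vershynin, 2018, Sections 4.2 and 4.4). There is a set of at most $9^n$ unit vectors $b\in\mathbb R^n$ such that $\|Q\|_{\rm op}\le2\max_b|b^\top Qb|$ for every symmetric $Q$.
- **Gaussian walks.** Partial sums $Z_t$ of independent centered Gaussians satisfy $\mathbb P[\max_{t\le T}|Z_t|\ge z\sqrt{\operatorname{Var}Z_T}]\le2e^{-z^2/2}$. If $Z_0=0$ and each step has variance $\nu^2$, then $\mathbb P[\exists t:Z_t\le-a-bt]\le e^{-2ab/\nu^2}$ for $a,b>0$. Both follow from the maximal inequality for the exponential martingale.

Define the Gaussian part of a filter and its scale by
$$g_{j,r}^{(t)}=w_{j,r}^{(0)}+\eta\sum_{t'<t}\mathbf n_{j,r}^{(t')},\qquad \tau=\sqrt\ell\,(\sigma_0+\eta\sigma_n\sqrt T).$$
These walks are independent of each other, of the data and of the batches. Since $q^2\le\ell$, admissibility gives
$$q\tau\le\kappa(D/M+n\sigma_n)\le\kappa N/\|A\|_F. \tag{2}$$
Let $X_j$ be the matrix with columns $A^\top\xi_i$, $i\in\mathcal S_j$.

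**Lemma 1.** *For admissible $T$, the following hold with probability at least $1-\delta/2$.*

*(i) $\|X_j\|_{\rm op}\lesssim\sqrt n\,\Phi_j/q$ for all $j$. If $\Phi_k\ge c_0\sqrt n\|A^\top A\|_{\rm op}$, then also $\|X_k^\top X_k-\Phi_k^2I\|_{\rm op}\lesssim\Phi_k^2/c_0$.*

*(ii) For $i\in\mathcal S_k$, we have $\frac12\|A\|_F\le\|\xi_i\|\le2\|A\|_F$ and*
$$\sum_{i'\in\mathcal S_k\setminus\{i\}}|\langle\xi_{i'},\xi_i\rangle|\lesssim\frac{\|A\|_F^2}{c_0},\qquad\sum_{i'\notin\mathcal S_k}|\langle\xi_{i'},\xi_i\rangle|\lesssim\sqrt nD\log\frac n\delta\le\frac{\|A\|_F^2}{c_0}.$$

*(iii) For all $j,r$, all $t\le T$ and every training patch $p$, $|\langle g_{j,r}^{(t)},p\rangle|\lesssim\tau\|p\|$. Also $\|A^\top g_{j,r}^{(T)}\|\lesssim\tau\|A\|_F$.*

*(iv) For all $t\ge n$, every sample lies in at least $Bt/(2n)$ of the first $t$ batches.*

*(v) $\frac1m\sum_r\sum_{t<T}|\mathcal S^{(t)}\cap\mathcal S_k|\,\mathbb I(\langle g_{k,r}^{(t)},u\rangle>0)\gtrsim Tn_k$.*

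*Proof.* We allow each item failure probability $\delta/10$, using $m\ge n\ge c_0\ell$.

(i) Let $P=A^\top A_j$. For a unit vector $b$, we have $X_jb=P\sum_ib_i\zeta_i$. The sum has independent $\sigma_p$-sub-Gaussian coordinates of variance 1. Apply Hanson–Wright with $Q=P^\top P$ and $z=4n$ at each point of a net. Except with probability $2e^{-n}$,
$$\|X_j^\top X_j-\Phi_j^2I\|_{\rm op}\lesssim\sqrt n\,\|P\|_{\rm op}\Phi_j+n\|P\|_{\rm op}^2 .$$
Both claims follow, the first from Condition 1(a) and $q\le\sqrt n$.

(ii) Apply Hanson–Wright to $\zeta_i$ and to $(\zeta_i,\zeta_{i'})$ with $z\asymp\log(n/\delta)$. This gives $\big|\|\xi_i\|^2-\|A\|_F^2\big|\lesssim\Phi_k\log(n/\delta)$ and $|\langle\xi_{i'},\xi_i\rangle|\lesssim\Phi_{y_{i'}}\log(n/\delta)$. Sum over $i'$ and use Condition 1(a).

(iii) Use the first Gaussian walk bound, Hanson–Wright and a union bound.

(iv) By Hoeffding, the failure probability is at most $n\sum_{t\ge n}e^{-tB^2/(2n^2)}$.

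(v) Fix the batches and let $V=\sum_{t<T}|\mathcal S^{(t)}\cap\mathcal S_k|$. The $m$ inner sums are independent, lie in $[0,V]$ and have mean $V/2$. Their average is at least $V/4$ except with probability $e^{-m/8}$. By (iv), $V\gtrsim Tn_k$. ∎

## B. Training Analysis

In B.1, B.2 and Appendix C we work on the event of Lemma 1, under Assumption 1.

### B.1 Network Gradient

Let $\alpha=\eta/(mB)$, so that $\kappa=\alpha T\sqrt m$. Set
$$a_{j,i}^{(t)}=\mathbb I(i\in\mathcal S^{(t)})\,h_i^{(t)}\big(\mathbb I(y_i=j)-\mathrm{logit}_j(W^{(t)},x_i)\big)\in[-1,1].$$
The update rule gives
$$w_{j,r}^{(t)}=g_{j,r}^{(t)}+\sum_{y\in[K]}\gamma_{j,r,y}^{(t)}u_y+\sum_{i\in[n]}\rho_{j,r,i}^{(t)}\xi_i, \tag{3}$$
where
$$\gamma_{j,r,y}^{(t)}=\alpha\sum_{t'<t}\sum_{i\in\mathcal S_y}a_{j,i}^{(t')}\sigma'(\langle w_{j,r}^{(t')},u_y\rangle),\qquad\rho_{j,r,i}^{(t)}=\alpha\sum_{t'<t}a_{j,i}^{(t')}\sigma'(\langle w_{j,r}^{(t')},\xi_i\rangle).$$
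A coefficient is nondecreasing in $t$ if its patch belongs to class $j$, and nonincreasing otherwise. Moreover, $|\rho_{j,r,i}^{(t)}|\le\alpha t$.

### B.2 Bound of the Clipping Multiplier

For $i\in\mathcal S_k$, orthogonality of the two patches gives
$$\|\nabla\mathcal L(W,x_i,k)\|^2\le\frac2m(\|u\|^2+\|\xi_i\|^2)\le\frac{8M^2}m. \tag{4}$$
Hence $h_i^{(t)}\ge\min\{1,\sqrt m\Lambda/3\}\gtrsim\sqrt m\Lambda$ by Condition 1(d). Assumption 1 gives $1-\mathrm{logit}_k\ge1-e^{-s}$. Therefore
$$a_{k,i}^{(t)}\gtrsim\sqrt m\,\Lambda\qquad\text{for }i\in\mathcal S_k\cap\mathcal S^{(t)}. \tag{5}$$

### B.3 Number of Iterations

We show that every $T\ge\ell^2n\sqrt m/(\eta C)$ is admissible. Condition 1(b,c) gives
$$\sqrt m\,D\ge\sqrt m\,n\sigma_0M\ge\sqrt n\,M. \tag{6}$$
Condition 1(a) gives $\sqrt nD\le M^2$, so (6) implies $\sqrt mM\ge n$. Since $\eta CM\le1$, we have $T\ge n\sqrt mM\ge\max\{n,M\}$. With (6), this proves the first half of (1).

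Next, $\kappa\ge\ell^2/C$ and $C\lesssim M/\sqrt m\le D/\sqrt n$, so $\kappa D\ge\ell^2$. Using $C\le n$ and $\eta\sigma_n\sqrt mM\le1$, we get
$$\ell\sigma_0\le\frac{\ell D}{CM}\le\frac{\kappa D}{2M},\qquad\ell\eta\sigma_n\sqrt T\le\ell\sqrt{\frac{\kappa n\sigma_n}M}\le\kappa\sqrt{\frac DM\,n\sigma_n}\le\frac\kappa2\Big(\frac DM+n\sigma_n\Big).$$
Adding these proves the second half. ∎

## C. Test Error Analysis

Write $f_j(p)=\frac1m\sum_r\sigma(\langle w_{j,r}^{(T)},p\rangle)$. On class $k$ the outputs are $F_j=f_j(u)+f_j(\xi)$. Let $\rho_{j,r}=(\rho_{j,r,i}^{(T)})_{i\in\mathcal S_k}$, and define the signal margin $\Delta=f_k(u)-\max_{j\ne k}f_j(u)$.

### C.1 Key Lemma

**Lemma 2.**

*(i) $\Delta\ge c\kappa G-O(\tau\|u\|)$.*

*(ii) $\|A^\top w_{j,r}^{(T)}-X_k\rho_{j,r}\|\lesssim\kappa N/q$ for all $j,r$.*

*(iii) $\|A^\top w_{j,r}^{(T)}\|\lesssim\kappa N/q$ for all $j\ne k$ and all $r$.*

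*Proof.* (i) By (3), $\langle w_{j,r}^{(t)},u\rangle=\langle g_{j,r}^{(t)},u\rangle+\gamma_{j,r,k}^{(t)}\|u\|^2$. For $j\ne k$ the last term is nonpositive, so $f_j(u)\lesssim\tau\|u\|$.

For $j=k$ it is nonnegative, so the filter is active on $u$ whenever its Gaussian part is. Lemma 1(v) and (5) then give
$$\frac1m\sum_r\gamma_{k,r,k}^{(T)}\gtrsim\alpha\sqrt m\Lambda\,Tn_k=\kappa\Lambda n_k .$$
Now use $\sigma(z)\ge z$ and Lemma 1(iii).

(ii) Multiply (3) by $A^\top$, which annihilates the signals. The Gaussian part contributes $O(\kappa N/q)$ by (2). Each class $y\ne k$ contributes at most
$$\|X_y\|_{\rm op}\sqrt{n_y}\,\alpha T\lesssim\alpha T\sqrt n\,D/q\le\kappa D/q,$$
because $n\le m$.

(iii) Let $\beta=\|\rho_{j,r}\|_\infty$, which we may assume is positive. Choose $i\in\mathcal S_k$ attaining it, and let $t<T$ be the last step at which $\rho_{j,r,i}$ changes. Then $\langle w_{j,r}^{(t)},\xi_i\rangle\ge0$ and $\rho_{j,r,i}^{(t)}\le\alpha-\beta$. By monotonicity, $|\rho_{j,r,i'}^{(t)}|\le\beta$ for all $i'\in\mathcal S_k$. Taking the inner product of (3) with $\xi_i$ gives
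$$(\beta-\alpha)\|\xi_i\|^2\lesssim\tau\|A\|_F+\beta\|A\|_F^2/c_0+\alpha T\sqrt nD\log(n/\delta).$$
Absorb the middle term into the left side. By (1), $\alpha\|A\|_F^2\le\kappa D$. Together with (2), this yields $\beta\|A\|_F^2\lesssim\kappa N\log(n/\delta)$. Lemma 1(i) and Condition 1(a) now give
$$\|X_k\rho_{j,r}\|\lesssim n\Phi_k\beta/q\lesssim\kappa N/q .$$
Combine this with (ii). ∎

For a fresh patch $\xi=A\zeta$, we have $f_j(\xi)\le\frac1m\sum_r|\langle A^\top w_{j,r}^{(T)},\zeta\rangle|$. When $j\ne k$, each summand has sub-Gaussian norm $O(\kappa N/q)$ by (iii). So does their average, by the triangle inequality. Thus
$$\mathbb P_\zeta\Big[\max_{j\ne k}f_j(\xi)\ge z\kappa N\Big]\le2Ke^{-cq^2z^2}\qquad(z\ge0). \tag{7}$$

### C.2 Proof of Statement 1 in Theorem 1

By (2) and the premise, $\tau\|u\|\lesssim\kappa(D+n\sigma_nM)\le\kappa G/C_1$. Hence $\Delta\gtrsim\kappa G$. Since $f_k(\xi)\ge0$, an error requires $\max_{j\ne k}f_j(\xi)\ge\Delta$. By (7),
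$$\mathcal L_{\mathcal D_k}(W^{(T)})\le\exp\big(-\Omega(q^2G^2/N^2)\big),$$
where $G/N\ge C_1$ absorbs the factor $2K$.

The numerator in Statement 1 has absolute value at most $G(1+\sqrt2q/C_1)\lesssim qG$. The largest denominator equals $N$. For small enough $c_1$, our bound is therefore at most one term of the stated sum. ∎

### C.3 Proof of Statement 2 in Theorem 1

Assume the hypotheses of Statement 2, and let $\bar\rho=\frac1m\sum_r\rho_{k,r}$.

**Lemma 3.** *Outside a further event of probability $\delta/4$, we have $\bar\rho_i\asymp\kappa\Lambda$ for every $i\in\mathcal S_k$.*

*Proof.* **Size of one step.** Put $\mu=\alpha\sqrt m\Lambda\|A\|_F$. By (6), $D\le H$ and Condition 1(a,d),
$$\sqrt nM\le\sqrt mH\lesssim\sqrt n\,\Phi_k\le M^2/(c_0\sqrt n),$$
so $M\gtrsim c_0n$. Condition 1(b,c) then gives
$$\max\{B\mu,\eta\sigma_n\}\le\frac1{\sqrt mM}\lesssim\frac{\sigma_0}{c_0\sqrt n}.$$
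The premise and $\Phi_k\le\|A\|_{\rm op}\|A\|_F$ give $\sigma_n\le\Lambda\|A\|_F/\sqrt{nd}$, hence $\eta\sigma_n\le\sqrt{2n}\,\mu$. Therefore
$$n\mu\le\sigma_0,\qquad(\eta\sigma_n)^2\lesssim\mu\sigma_0/c_0. \tag{8}$$

**Good filters.** Let $\mathcal P$ consist of the patches $\xi_i$, $i\in\mathcal S_k$, together with $u$ if $\|u\|\ge\|A\|_F$. Suppose filter $(k,r)$ is active on $p\in\mathcal P$ at all steps before $t$. By (5) and Lemma 1(iv), the coefficient of $p$ in (3) contributes at least
$$2\epsilon\mu(t-n)\ge2\epsilon\mu t-\sigma_0 \tag{9}$$
to $\langle w_{k,r}^{(t)},p\rangle/\|p\|$. Here $\epsilon\in(0,\frac12]$ is a constant independent of $c_0$.

Call $r$ *good for $p$* if $\langle g_{k,r}^{(t)},p\rangle/\|p\|>\sigma_0-\epsilon\mu t$ for all $t\ge0$. Given the data, these events are independent over $r$. By the second Gaussian walk bound and (8), each has probability at least
$$\mathbb P[\mathcal N(0,1)\ge2]\,\big(1-e^{-2\epsilon\mu\sigma_0/(\eta\sigma_n)^2}\big)\ge0.02 .$$
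By Hoeffding, except with probability $\delta/4$, every $p\in\mathcal P$ has at least $m/100$ good filters.

**Good filters stay active.** We use induction on $t\le T$. Suppose every good filter is active on its patch at all steps before $t$. Each sample of class $k$ has a patch in $\mathcal P$ of norm $\Omega(M)$. Its gradient at those steps therefore has norm $\Omega((1-\mathrm{logit}_k)M/\sqrt m)$. Clipping gives $a_{k,i}^{(t')}\lesssim\sqrt m\Lambda$ for $t'<t$, so
$$\rho_{k,r,i}^{(t)}\lesssim\alpha t\sqrt m\Lambda\qquad(r\in[m],\ i\in\mathcal S_k). \tag{10}$$
Also $\sqrt nD\log(n/\delta)\le\Lambda\|A\|_F^2/c_0$, since $D\le H$. By Lemma 1(ii), the patches other than $p$ change $\langle w_{k,r}^{(t)},p\rangle/\|p\|$ by at most $O(\mu t/c_0)\le\epsilon\mu t$. For $p=u$ they contribute nothing. For a good filter, (9) now gives
$$\frac{\langle w_{k,r}^{(t)},p\rangle}{\|p\|}>(\sigma_0-\epsilon\mu t)+(2\epsilon\mu t-\sigma_0)-\epsilon\mu t=0 .$$
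This closes the induction.

The upper bound on $\bar\rho_i$ is (10). The lower bound follows by applying (5) and Lemma 1(iv) to the good filters. ∎

**Lemma 4.** *Outside a further event of probability $\delta/4$, we have $\|A^\top\bar w\|\gtrsim\kappa H$ and $\cos\theta\gtrsim1$.*

*Proof.* The clean filter has a decomposition (3) with $\alpha'=\eta/(mn)\asymp\alpha$ in place of $\alpha$. Let $\rho'\in[0,\alpha'T]^{\mathcal S_k}$ be its final coefficients on the noise patches of class $k$.

Given the initial filter $v^{(0)}$, the signs of $\langle v^{(0)},\xi_i\rangle$, $i\in\mathcal S_k$, are independent and fair. By Hoeffding and Hanson–Wright, except with probability $\delta/4$, at least $n_k/4$ of them are positive and $\|A^\top v^{(0)}\|\lesssim\tau\|A\|_F$.

While $\langle v^{(t)},\xi_i\rangle$ is positive, one step increases it by at least
$$\alpha'\Big((1-e^{-s})\|\xi_i\|^2-\sum_{i'\ne i}|\langle\xi_{i'},\xi_i\rangle|\Big)>0 .$$
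Hence $\rho'_i\gtrsim\alpha T$ for at least $n_k/4$ indices. With Lemma 3 and Condition 1(d), this gives
$$\langle\bar\rho,\rho'\rangle\gtrsim\|\bar\rho\|\|\rho'\|,\qquad\Phi_k\|\bar\rho\|\gtrsim\kappa H,\qquad\Phi_k\|\rho'\|\gtrsim\kappa H .$$

The proof of Lemma 2(ii) also applies to $v$. So $A^\top\bar w$ and $A^\top v$ lie within $O(\kappa H/C_2)$ of $X_k\bar\rho$ and $X_k\rho'$, respectively. By Lemma 1(i), $X_k/\Phi_k$ preserves inner products of unit vectors up to $O(1/c_0)$. Thus $\|A^\top\bar w\|\gtrsim\kappa H$ and
$$\cos\theta\ge\frac{\langle\bar\rho,\rho'\rangle}{\|\bar\rho\|\|\rho'\|}-O\Big(\frac1{c_0}+\frac1{C_2}\Big)\gtrsim1. \qquad∎$$

*Proof of Statement 2.* First, $\Delta\ge-O(\kappa N)$. If $\|u\|\le\|A\|_F$, this follows from Lemma 2(i) and (2). Otherwise,
$$\tau\|u\|\lesssim\frac{\kappa H\|u\|}{C_2\|A\|_F}\le\frac{\kappa G}{C_2},$$
and Lemma 2(i) gives $\Delta\ge0$.

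Let $Z=\langle v,\xi\rangle/\|A^\top v\|$, so that the tail is the event $Z\ge L$. Since $\zeta$ is Gaussian,
$$f_k(\xi)\ge\langle\bar w,\xi\rangle=\|A^\top\bar w\|\,(Z\cos\theta+Z'\sin\theta),$$
where $Z$ and $Z'$ are independent standard normals. The event $Z'\sin\theta<-\frac L2\cos\theta$ is independent of the tail and has probability at most $\frac12e^{-L^2\cot^2\theta/8}$.

On the tail and outside this event, Lemma 4 gives $f_k(\xi)\gtrsim L\kappa H$. An error then requires
$$\max_{j\ne k}f_j(\xi)\ge f_k(\xi)+\Delta\gtrsim L\kappa H .$$
For $L\ge1$ we have $\mathbb P[Z\ge L]\ge e^{-2L^2}$. By (7) and $H/N\ge C_2$, the conditional probability of such an error is at most
$$2K\exp\big(2L^2-\Omega(L^2H^2/N^2)\big)\le\tfrac12\exp\big(-c_2L^2H^2/N^2\big).$$
The numerator in Statement 2 lies in $[0,LH]$, and the largest denominator equals $N$. Adding the two probabilities proves the claim. ∎

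## D. Examples

In both examples $K=2$, $\delta=0.1$, $B=n$, the noise is Gaussian, $n_1\asymp n_2\asymp n$, and $n\to\infty$. We consider class $k=1$.

### D.1 Proof of Proposition 1

Take $m=n^{26}$ and $d=m+2$. Let $A_1=A_2$ be diagonal, with $n^{16}$ entries equal to $n^{-11}$, then $m-n^{16}$ entries equal to $n^{-16}$, then two zeros. Place signals of norm $n^{-3}$ in the last two coordinates. Set $C=M$, $\sigma_0=n^{-13}$ and $\sigma_n=n^{-4}$. Let $\eta\asymp n^{-6}$ be the largest step allowed by Zhang et al.

Then $\|A\|_F^2\asymp n^{-6}$, $\Phi_j\asymp n^{-14}$ and $\|A^\top A\|_{\rm op}=n^{-22}$. The nonzero singular values of $A$ have ratio at most $n^5$. Substitution verifies their condition, with $c_\star^{-1}$ in $(*)$.

Moreover, $G\asymp n^{-5}$ and $D+n\sigma_nM\asymp n^{-6}$. Statement 1 would therefore give error $e^{-\Omega(n^2)}$ at some $T=\tilde O(n^{23})$. Fix any such $T$.

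Consider first the network whose filters are the walks $g_{j,r}^{(t)}$ alone. Its two outputs are exchangeable and tie with probability $o(1)$, so its expected error is $\frac12-o(1)$. Its error is thus at least $\frac14$ with probability at least $\frac13-o(1)$. With probability $1-o(1)$, all its training outputs up to time $T$ are $\tilde O(\tau M)=\tilde O(n^{-3/2})$. In that case Assumption 1 holds with $s=\frac12$.

Now condition on training data with all $\|\xi_i\|\le2\|A\|_F$, an event of probability $1-o(1)$. By (4) and the chain rule, the Kullback–Leibler divergence of the DP-SGD trajectory from this Gaussian trajectory is at most
$$\frac{4TM^2}{m\sigma_n^2}=\tilde O(1/n).$$
By Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}=o(1)$. So with probability at least $\frac13-o(1)>\delta$, DP-SGD satisfies Assumption 1 and has error at least $\frac14$. ∎

### D.2 The Hypotheses of Theorem 1 Are Consistent

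Take $d=m=n^{12}$ and $\|u_j\|=n^2$. Let $A_1$ be $n$ times an orthogonal projection of rank $n^4$ that annihilates the signals, and let $A_2=n^{-13/2}A_1$. Set
$$C=M/\sqrt m,\qquad\sigma_0=n^{-13/2},\qquad\sigma_n=n^{-11},\qquad\eta=n^{-10},\qquad T=n^{16}.$$
Then $M\asymp n^3$, $\Phi_1=n^4$, $\kappa=1/n$, $N\asymp D\asymp n^{-2}$, $G\asymp n^{-1}$ and $H\asymp n^{-3/2}$. Condition 1, admissibility and the numerical hypotheses of both statements hold for $1\le L\le\sqrt d$.

By (3), with probability $1-o(1)$, all training outputs of the private and clean runs are
$$O\big(\tau M+\alpha T(n\|u\|^2+M^2)\big)=O(1/n).$$
Both runs therefore satisfy Assumption 1 with $s=\frac12$.
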